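# Approximate Convexity of the Order-Based Cost in Assemble-to-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Song (2005) proposed to optimize the base-stock levels of a first-come, first-served assemble-to-order system by descent from an upper bound. Bolandnazar, Huh, McCormick and Murota showed that the discrete convexity property behind this method fails. We prove an approximate version of that property, for Poisson demand, any product structure, and independent random lead times with item-dependent distributions.

Suppose that each product's backorder cost is at least a fraction $\beta\le1$ of its holding cost, and that mean lead times differ by a factor of at most $\rho$. We deduce that descent ends within $O(\sqrt\rho\,H/\beta)$ of the best base-stock cost, where $H$ is the sum of the unit holding costs, each weighted by the logarithm of a cost ratio. The error therefore stays bounded as demand volume grows, although the optimal cost does not. The bound is tight up to a constant factor when $\rho=1$. An ellipsoid algorithm attains the same order of error with a number of cost evaluations that is polynomial in the number of items and the logarithm of the stock levels.

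**Key words:** assemble-to-order, random lead times, discrete convexity, local search, optimality gap.

## 1 Introduction

In the assemble-to-order (ATO) model of Lu and Song (2005), a firm stocks *items* $1,\dots,m$. An *order* of type $K\subseteq\{1,\dots,m\}$ needs one unit of each item in $K$, and the types arrive in independent Poisson streams with rates $\lambda^K$. Item $i$ has demand rate $\lambda_i=\sum_{K\ni i}\lambda^K>0$ and base-stock level $s_i\in\mathbb Z_+$. Units are committed to orders first-come, first-served (FCFS), and an order is backordered until it has all of its items.

Each demand for item $i$ triggers a replenishment whose lead time has distribution $G_i$ and mean $L_i\in(0,\infty)$. All lead times are independent of each other and of demand, so replenishments may overtake one another. Deterministic lead times are a special case. We write $\mu_i=\lambda_iL_i$ for the mean lead time demand.

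Let $h_i>0$ and $b^K\ge0$ be the holding and backorder cost rates, and put $\tilde b^K=b^K+\sum_{i\in K}h_i$. Let $B^K(s)$ be the steady-state number of type-$K$ backorders. The average cost is $C(s)-\sum_ih_i\mu_i$, where

$$C(s)=\sum_i h_is_i+R(s),\qquad R(s)=\sum_K\tilde b^K\,\mathsf E B^K(s).\tag{1}$$

Let $e_i$ be the $i$-th unit vector, $\chi_S=\sum_{i\in S}e_i$, and $\mathbf 1$ the all-ones vector. *Steepest descent* moves from $s$ to the cheapest non-negative vector of the form $s\pm\chi_S$. It stops at a *local minimum*, where no such move lowers the cost. Since $C$ is submodular, each move is found by submodular function minimization. Lu and Song start from an item-by-item newsvendor upper bound. Accordingly we put

$$c_i=\sum_{K\ni i}\frac{\lambda^K}{\lambda_i}\,\tilde b^K,$$

and let $u_i$ be the least non-negative integer with $c_i\mathsf P(X_i>u_i)\le h_i$, where $X_i$ is Poisson with mean $\mu_i$.

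Lu and Song claimed that $C$ is L$^\natural$-convex (see Murota (2003)), which would make every local minimum global. Bolandnazar et al. (2015, 2019) refuted this claim, and showed that $C$ need not be integrally convex either. They gave pseudopolynomial algorithms, one of them based on Favati and Tardella (1990). They also proved that the two surviving properties, submodularity and coordinate-wise convexity, cannot yield a polynomial algorithm. This left two questions. How wrong can the method of Lu and Song be? And does $C$ have some other structure that a polynomial algorithm can use?

As far as we know, other published work does not answer these questions. Lu, Song and Yao (2005) optimize bounds and approximations for the backorders. Van Jaarsveld and Scheller-Wolf (2015) use stochastic programming to certify good FCFS base-stock levels instance by instance. The general methods of Bach (2019) and Axelrod et al. (2020) for submodular functions on a box take time polynomial in its side length. Zipkin (2016) and Doğru et al. (2017) find discrete convexity for special product structures, DeValve et al. (2020) give approximation algorithms, and Reiman et al. (2023) prove asymptotic optimality. These last four papers optimize the allocation of components, and so do not concern the function (1).

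We answer both questions by showing that $C$ satisfies the subgradient inequalities of a convex function, with a relative error of order $s_i^{-1/2}$ in the $i$-th slope. Competitive stock levels typically differ by order $s_i^{1/2}$, so the total error does not grow with the scale of the system. To state the consequences, define

$$\ell_i=1+\ln\frac{c_i}{h_i}\ge1,\qquad H=\sum_ih_i\ell_i,\qquad \rho=\frac{\max_iL_i}{\min_iL_i}.$$

**Theorem 1.1.** *Let $s^D$ be the output of steepest descent started at $u$. Let $s^E$ be the output of the Ellipsoid Algorithm of Section 3.3, which evaluates $C$ at $O(m^3\log(mU))$ points, where $U=O(\max_i(\mu_i+\ell_i))$.*

*(a) For every integer vector $t\ge\mu$, that is, every vector with non-negative safety stocks,*
$$C(s^D)\le C(t)+12H,\qquad C(s^E)\le C(t)+96H.$$

*(b) If $0<\beta\le1$ and $b^K\ge\beta\sum_{i\in K}h_i$ for all $K$, then*
$$C(s^D)-\min_{\mathbb Z^m_+}C\le104\,\frac{\sqrt\rho\,H}{\beta},\qquad C(s^E)-\min_{\mathbb Z^m_+}C\le280\,\frac{\sqrt\rho\,H}{\beta}.$$

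*(c) For every $\beta\in(0,1]$ there are instances as in (b), with a common deterministic lead time and arbitrarily large $\ell_i$, in which $C(s^D)-\min C\ge H/(13\beta)$.*

Notice that $H$ does not involve the lead times. Since $c_i\le\max_K\tilde b^K$, it is also bounded independently of the demand rates. By contrast, the optimal average cost in (b) is at least of order $\beta\sum_ih_i\sqrt{\mu_i}$ once all $\mu_i\ge1$. We have not tried to optimize the constants.

Section 2 proves the approximate convexity inequalities. Section 3 applies them to the two algorithms and proves (a) and (b). Section 4 proves (c), and shows that descent started at $\mathbf 0$ can have unbounded error. Section 5 discusses the scope of the results.

## 2 Approximate Convexity

Observe the stationary system at time 0, and identify each past order by its *age*. An *$i$-order* is an order whose type contains $i$. Its replenishment of $i$ is *outstanding* if the lead time exceeds the age. Let $X_i$ be the number of outstanding replenishments of $i$, and put

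$$Z_i(a)=X_i-\#\{i\text{-orders of age less than }a\}.$$

The path $Z$ is non-increasing, and each coordinate tends to $-\infty$. At the age $a$ of a type-$K$ order, $Z(a+)=Z(a)-\chi_K$. We write $z\le_Ky$ if $z_i\le y_i$ for all $i\in K$.

Under FCFS, the orders that lack item $i$ are the $(X_i-s_i)^+$ youngest $i$-orders. Hence

$$B^K(s)=\#\{\text{type-}K\text{ orders whose age }a\text{ satisfies }Z(a)\not\le_Ks\}.\tag{2}$$

We use (2) to define $R$ and $C$ on all of $\mathbb Z^m$. The indicator of $z\not\le_Ks$ is non-increasing and submodular in $s$. Thus $R$ is non-increasing, and both $R$ and $C$ satisfy $f(s)+f(t)\ge f(s\wedge t)+f(s\vee t)$, where $\wedge$ and $\vee$ are the coordinate-wise minimum and maximum.

Fix $s\in\mathbb Z^m_+$ and number the items in any way. The greedy vector $p\ge0$ of Edmonds (1970) for the unit cube below $s$ is given by

$$y^j=s-e_1-\dots-e_{j-1},\qquad p_j=R(y^j-e_j)-R(y^j).$$

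Define $\varepsilon_j(n)=\min\{1,2\sqrt{\ell_j/n}\}$, with $\varepsilon_j(0)=1$. Writing $\varepsilon_j$ for $\varepsilon_j(s_j)$, put

$$p_j^-=(1-\varepsilon_j)(p_j+h_j)-h_j,\qquad p_j^+=\frac{p_j+h_j}{1-\varepsilon_j}-h_j,$$

where $p_j^+$ is defined only if $\varepsilon_j<1$.

**Theorem 2.1.** *For all $s,d\in\mathbb Z^m_+$ and every numbering of the items,*
$$R(s-d)\ge R(s)+\sum_jp_j^-d_j.\tag{3}$$
*If $\varepsilon_j<1$ for all $j$, then also*
$$R(s+d)\ge R(s)-\sum_jp_j^+(d_j+1).\tag{4}$$

L$^\natural$-convexity would give (3) with $p_j$ in place of $p_j^-$. The factor $\varepsilon_j$ in the correction depends only on $s_j$ and $\ell_j$, however strongly the demands for different items are correlated. The proof rests on two couplings.

### 2.1 Two Couplings

Fix an item $j$. The *level* of a $j$-order of age $a$ is $Z_j(a)$. There is exactly one $j$-order of each integer level $n\le X_j$. We denote its age by $a_n$, so lower levels are older.

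The *skeleton* $\omega$ is the Poisson process of pairs (age, lead time of item $j$) of the $j$-orders. It determines $X_j$ and all the $a_n$. The *mark* of a $j$-order consists of its type and an independent lead time for every item other than $j$. Lead times of items outside the type are ignored. Marks are i.i.d., and are independent of the skeleton and of the orders that do not contain $j$. We may therefore draw an i.i.d. sequence $(M_n)_{n\in\mathbb Z}$ and give mark $M_n$ to the order of level $n$.

For $K\ni j$, $y\in\mathbb Z^m$ and $r\in\mathbb Z$, define the events

$$\begin{aligned}
V^K_j(y)&=\{X_j\ge y_j,\ Z(a_{y_j})\le_Ky\},\\
W^K_j(y)&=\{X_j\ge y_j+1,\ Z(a_{y_j+1}+)\le_Ky\},\\
T^K_j(r)&=\{X_j\ge r,\ M_r\text{ has type }K\}.
\end{aligned}$$

The first says that the path lies below $y$ as it is about to leave the hyperplane $z_j=y_j$. The second says that it already lies below $y$ when it enters that hyperplane. Put

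$$\phi_j(y,r)=\sum_{K\ni j}\tilde b^K\mathsf P\big(V^K_j(y)\cap T^K_j(r)\big),\qquad
\psi_j(y,r)=\sum_{K\ni j}\tilde b^K\mathsf P\big(W^K_j(y)\cap T^K_j(r)\big).$$

By (2), $B^K(y-e_j)-B^K(y)$ counts the type-$K$ orders with $Z(a)\le_Ky$ and $Z_j(a)=y_j$. For an order of type $K$, the condition $Z(a)\le_Ky$ is equivalent to $Z(a+)\le_Ky-\mathbf 1$. Hence

$$R(y-e_j)-R(y)=\phi_j(y,y_j)=\psi_j(y-\mathbf 1,y_j).\tag{5}$$

**Lemma 2.2.** *The function $r\mapsto\phi_j(y,r)$ is non-increasing on $\{r\le y_j\}$, and non-increasing on $\{r>y_j\}$.*

*Proof.* Put $n=y_j$, and take $r'<r$ in the same one of the two ranges. Fix $K$, and condition on a skeleton with $X_j\ge\max\{n,r\}$. Suppose that $M_r$ has type $K$ and $M_{r'}$ has type $K'$. Exchange the two types, and for each $i\in K\setminus K'$ exchange the two lead times of item $i$. Lead times are independent across items. So for each $K'$ this is a measure-preserving bijection onto the event that $M_r$ has type $K'$ and $M_{r'}$ has type $K$.

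Nothing changes for $i\in K\cap K'$. For $i\in K\setminus K'$, one $i$-order becomes older and keeps its lead time, so $X_i$ does not increase. The ages $a_r$ and $a_{r'}$ are both less than $a_n$ or both at least $a_n$, so the number of $i$-orders of age less than $a_n$ is unchanged. Thus $Z_i(a_n)$ does not increase for any $i\in K$, and the exchange maps $V^K_j(y)\cap T^K_j(r)$ into $V^K_j(y)\cap T^K_j(r')$. □

**Lemma 2.3.** *If $y_j\ge0$, then for every $r$,*
$$\psi_j(y,r)+h_j\ge\big(1-\varepsilon_j(y_j+1)\big)\big(\phi_j(y,r)+h_j\big).$$

*Proof.* Put $n=y_j$ and $\varepsilon=\varepsilon_j(n+1)$. The claim is trivial if $\varepsilon=1$, so assume $\varepsilon<1$. Then $n\ge4$. Fix $K\ni j$, and let $F(\omega)$ and $F^+(\omega)$ be the conditional probabilities of $V^K_j(y)\cap T^K_j(r)$ and $W^K_j(y)\cap T^K_j(r)$ given the skeleton. Note that $F\le\lambda^K/\lambda_j$.

*Inserting a point.* Suppose that $X_j(\omega)\ge n$, and write $a=a_n(\omega)$. Add to $\omega$ an outstanding point $x$ older than $a$. Keep the sequence of marks and the orders not containing $j$ fixed. Then $X_j$ rises by one, and the point of age $a$ now has level $n+1$. The $(k+1)$-st youngest point of $\omega+x$ is at least as old as the $k$-th youngest point of $\omega$. So every mark that was in use is now attached to an order at least as old as before.

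For $i\in K\setminus\{j\}$, compare the new $Z_i(a+)$ with the old $Z_i(a)$. Orders not containing $j$ almost surely contribute equally to both. The old marks contribute no more to $X_i$ than before. In both quantities, the $j$-orders that are subtracted are those of level greater than $n$ whose type contains $i$. The one new mark has level $X_j(\omega)+1>n$, so its net contribution is at most zero. Hence the new value is at most the old one, and

$$F^+(\omega+x)\ge F(\omega).\tag{6}$$

*The change of measure.* The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that a Poisson process with intensity measure $\nu$ satisfies $\mathsf E\sum_{x\in\omega}f(x,\omega)=\int\mathsf Ef(x,\omega+x)\,\nu(dx)$ for measurable $f\ge0$. Let $f(\cdot,\omega)$ divide the amount $F^+(\omega)$ equally among the outstanding points older than $a_{n+1}(\omega)$, with $f=0$ if there are none or if $X_j\le n$. Then $\sum_xf(x,\omega)\le F^+(\omega)$.

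Let $N$ be the number of outstanding points of $\omega$ older than $a_n$. The total intensity of outstanding points older than $a$ is $\alpha(a)=\lambda_j\int_a^\infty(1-G_j(v))\,dv$. For each $x$ as in (6) we have $f(x,\omega+x)\ge F(\omega)/(N+1)$. Therefore

$$\mathsf EF^+\ge\mathsf E\Big[F\,\frac{\alpha(a_n)}{N+1}\Big],\tag{7}$$

where the integrand is zero if $X_j<n$.

*Bounding the ratio.* The value $Z_j(a_n)=n$ is at most the number of outstanding points of age at least $a_n$, so $N\ge n-1$. The map $\alpha$ sends the ages of the outstanding points to a unit-rate Poisson process on $[0,\mu_j]$. Extend this process to $[0,\infty)$, call its points $\Gamma_1<\Gamma_2<\cdots$, and put $\Gamma_0=0$. Then $\alpha(a_n)\ge\Gamma_N$, and so

$$1-\frac{\alpha(a_n)}{N+1}\le\frac1n+\eta,\qquad\text{where }\ \eta=\sup_{k\ge n-1}\frac{k-\Gamma_k}{k+1}.$$

For $z>0$ we have $e^z/(1+z)\le e^{z^2/2}$, so $\exp(z(k-\Gamma_k)-kz^2/2)$ is a supermartingale in $k$ that starts at 1. If $\eta>z$, it exceeds $e^{(n+1)z^2/2}$ at some $k$. The maximal inequality gives $\mathsf P(\eta>z)\le e^{-(n+1)z^2/2}$. With $z_0=\sqrt{2\ell_j/(n+1)}$ it follows that

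$$\mathsf E(\eta-z_0)^+\le\frac{e^{-\ell_j}}{(n+1)z_0}\le\varepsilon e^{-\ell_j}.$$

Since $n\ge4$, we have $1/n\le0.56/\sqrt{n+1}$, and hence $1/n+z_0\le\varepsilon$. Now (7) yields

$$\mathsf EF^+\ge(1-\varepsilon)\mathsf EF-\frac{\lambda^K}{\lambda_j}\,\varepsilon e^{-\ell_j}.$$

Multiply by $\tilde b^K$, sum over $K\ni j$, and use $c_je^{-\ell_j}\le h_j$. □

### 2.2 Proof of Theorem 2.1

*Proof of (3).* Fix $K$. We claim that the events $W^K_j(y^j)$, $j\in K$, are disjoint. On such an event, let $a$ be the age of the $j$-order of level $s_j+1$. Then $Z(a)\not\le_Ks$ and $Z(a+)\le_Ks$, and these two conditions determine $a$. Moreover $j$ is the least $i\in K$ with $Z_i(a+)=s_i$. This proves the claim.

On $W^K_j(y^j)$, consider a type-$K$ order whose level as a $j$-order lies in $(s_j-d_j,s_j]$. It is older than $a$, so it is filled under $s$, and it is backordered under $s-d$. Consequently

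$$R(s-d)-R(s)\ge\sum_j\ \sum_{r=s_j-d_j+1}^{s_j}\psi_j(y^j,r).$$

For these $r$, Lemma 2.2 and (5) give $\phi_j(y^j,r)\ge p_j$. Since $\varepsilon_j(s_j+1)\le\varepsilon_j$, Lemma 2.3 then gives $\psi_j(y^j,r)\ge p_j^-$.

*Proof of (4).* Consider a type-$K$ order of age $a$ that is backordered under $s$ and filled under $s+d$. Then $Z(a+)\not\le_Ks-\mathbf 1$. Let $a'>a$ be the age with $Z(a')\not\le_Ks-\mathbf 1$ and $Z(a'+)\le_Ks-\mathbf 1$. Coordinates fall in unit steps, so some $j\in K$ has $Z_j(a'+)=s_j-1$. Take the least such $j$. Then $Z(a'+)\le_Ky^j-\mathbf 1$. The $j$-order of level $s_j-1$ is older than $a'$, so $V^K_j(y^j-\mathbf 1)$ occurs.

The level $r=Z_j(a)$ of our order satisfies $s_j\le r\le s_j+d_j$, and the pair $(j,r)$ determines the order. Hence, by Lemma 2.2,

$$R(s)-R(s+d)\le\sum_j\sum_{r=s_j}^{s_j+d_j}\phi_j(y^j-\mathbf 1,r)\le\sum_j(d_j+1)\,\phi_j(y^j-\mathbf 1,s_j).$$

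By (5), $\psi_j(y^j-\mathbf 1,s_j)=p_j$. Lemma 2.3 therefore gives $\phi_j(y^j-\mathbf 1,s_j)\le p_j^+$. □

## 3 Two Algorithms

Both algorithms can be compared with an arbitrary $t\in\mathbb Z^m_+$. The error depends on how far $t$ falls below the mean lead time demand. We measure this *shortfall* by

$$\Delta(t)=\sum_jh_j\ell_j\frac{(\mu_j-t_j)^+}{\sigma_j},\qquad\text{where }\ \sigma_j=\sqrt{\ell_j(\mu_j+\ell_j)}\ge\ell_j.$$

### 3.1 Where the Optimum Lies

**Lemma 3.1.** *Put $\gamma_j=\ell_j/(2\sigma_j)$. For all real $\theta,v\ge0$,*
$$c_j\mathsf P(Z_j(\theta)\ge v)\le h_j\exp\big(\gamma_j(\mu_j+3\sigma_j-\lambda_j\theta-v)\big).$$

*Proof.* Drop the subscript $j$. The variable $Z(\theta)$ is the number of outstanding replenishments of age at least $\theta$, minus the number of delivered ones of age less than $\theta$. These are independent Poisson variables, with means $\alpha\le\mu$ and $\alpha'$ such that $\alpha-\alpha'=\mu-\lambda\theta$. Put $z=-\ln(1-\gamma)\ge\gamma$. Since $\gamma\le1/2$,

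$$\ln\mathsf Ee^{zZ(\theta)}=\gamma(\alpha-\alpha')+\frac{\alpha\gamma^2}{1-\gamma}\le\gamma(\mu-\lambda\theta)+\frac\ell2.$$

Now use Markov's inequality, $c\le he^{\ell}$, and $3\ell/2=3\gamma\sigma$. □

From (5) we have

$$C(s)-C(s-e_j)\ge h_j-c_j\mathsf P(X_j\ge s_j).\tag{8}$$

The right side is non-negative if $s_j>u_j$. By Lemma 3.1 with $\theta=0$, it is positive if $s_j>\mu_j+3\sigma_j$. Thus every local minimum is at most $\mu+3\sigma$. Also, capping each $t_j$ at $\lfloor\mu_j+3\sigma_j\rfloor$ does not increase $C(t)$ and does not change $\Delta(t)$. We may therefore assume that comparison vectors satisfy $t\le\mu+3\sigma$.

An individual optimal level can lie far below $\mu_j$, because item $j$ may usually be waiting for another item. The next proposition shows that the total shortfall is nevertheless small.

**Proposition 3.2.** *Under the assumptions of Theorem 1.1 (b), every minimizer $s^*$ of $C$ on $\mathbb Z^m_+$ has $\Delta(s^*)\le23\sqrt\rho\,H/\beta$.*

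*Proof.* Fix $\theta\ge0$, and let $R_\theta$ be the part of $R$ that comes from orders of age at least $\theta$. Exactly $(Z_j(\theta)-s_j)^+$ of these orders lack item $j$. Using $\tilde b^K\ge(1+\beta)\sum_{j\in K}h_j$ on the left, and a union bound with the independence of marks and skeleton on the right, we get

$$(1+\beta)\sum_jh_j\mathsf E(Z_j(\theta)-s_j)^+\le R_\theta(s)\le\sum_jc_j\mathsf E(Z_j(\theta)-s_j)^+.\tag{9}$$

Put

$$x_j=\mu_j-\lambda_j\theta-s^*_j,\qquad v_j=s^*_j+\lceil x_j+3\sigma_j\rceil^+,\qquad q_j(\theta)=\exp\big(\gamma_j\min\{0,x_j+3\sigma_j\}\big).$$

Integrating Lemma 3.1 over $[v_j,\infty)$ gives $c_j\mathsf E(Z_j(\theta)-v_j)^+\le h_jq_j/\gamma_j\le2h_j\sigma_jq_j$. Since $s^*$ is optimal and $v\ge s^*$, Jensen's inequality and (9) give

$$\sum_jh_j(v_j-s^*_j)\ge R(s^*)-R(v)\ge R_\theta(s^*)-R_\theta(v)\ge\sum_jh_j\big((1+\beta)x_j^+-2\sigma_jq_j\big).$$

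Also $v_j-s^*_j-x_j^+\le4\sigma_jq_j$. Hence

$$\beta\sum_jh_jx_j^+\le6\sum_jh_j\sigma_jq_j(\theta).\tag{10}$$

We integrate (10) over $0\le\theta\le\bar L=\max_iL_i$. Put $D_j=(\mu_j-s^*_j)^+$. Since $D_j/\lambda_j\le\bar L$, the integral of $x_j^+$ is $D_j^2/(2\lambda_j)$. The integral of $q_j$ is at most $\bar L$, and also at most $(D_j+5\sigma_j)/\lambda_j$. If $\mu_j\le\ell_j$, we use the first bound and $\sigma_j\le\sqrt2\,\ell_j$. Otherwise we use the second bound and $\sigma_j^2\le2\ell_j\lambda_j\bar L$. In either case

$$\frac{\sigma_j}{\bar L}\int_0^{\bar L}q_j(\theta)\,d\theta\le D_j\sqrt{\frac{2\ell_j}{\lambda_j\bar L}}+10\ell_j.$$

Let $Q=\sum_jh_jD_j^2/(\lambda_j\bar L)$. By the Cauchy-Schwarz inequality, the integral of (10) gives $\beta Q\le17\sqrt{QH}+120H$. As $\beta\le1$, this implies $\sqrt Q\le23\sqrt H/\beta$. A second use of Cauchy-Schwarz gives

$$\Delta(s^*)\le\sum_jh_jD_j\sqrt{\ell_j/\mu_j}\le\sqrt{\rho QH}\le23\sqrt\rho\,H/\beta.\qquad\square$$

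### 3.2 Steepest Descent and the Favati-Tardella Heuristic

Call $s$ *optimal from above* if $C(t)\ge C(s)$ for all $t\ge s$. By (8), $u$ has this property. A standard lattice argument (compare Topkis (1978) and Favati and Tardella (1990)) shows that descent preserves it. Indeed, suppose that $s$ is optimal from above and that $s'$ minimizes $C$ on a box with top corner $s$. Then for $t\ge s'$,

$$C(t)\ge C(t\wedge s)+C(t\vee s)-C(s)\ge C(t\wedge s)\ge C(s').$$

So steepest descent from $u$ only moves down, and it ends at a local minimum that is optimal from above. The same holds for the final upper endpoint of the Favati-Tardella Heuristic in Bolandnazar et al. (2015, Section 3.2), run on $[\mathbf 0,u]$. Thus that endpoint also satisfies the bounds for $s^D$ in Theorem 1.1 (a) and (b).

**Proposition 3.3.** *Let $s$ be a local minimum and let $t\in\mathbb Z^m_+$.*

*(a) If $s$ is optimal from above, then $C(s)\le C(t)+12H+4\Delta(t)$.*

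*(b) If $s_j\ge\max\{\mu_j,16\ell_j\}$ for all $j$, then $C(s)\le C(t)+43H+4\Delta(t)$.*

*Proof.* By submodularity,

$$C(s)-C(t)\le[C(s)-C(s\wedge t)]+[C(s)-C(s\vee t)].\tag{11}$$

For the first bracket, put $d=(s-t)^+$ and $d'_j=(1-\varepsilon_j)d_j$. Number the items so that $d'_1\ge\dots\ge d'_m$. Whenever $d'_k>0$, local minimality gives

$$\sum_{j\le k}(p_j-h_j)=C(s-\chi_{\{1,\dots,k\}})-C(s)\ge0.$$

Summation by parts yields $\sum_jd'_jp_j\ge\sum_jd'_jh_j$. By (3),

$$C(s-d)-C(s)\ge\sum_j\big(d'_j(p_j+h_j)-2h_jd_j\big)\ge-2\sum_jh_j\varepsilon_jd_j.$$

The function $x\mapsto(x-t_j)^+/\sqrt x$ is non-decreasing. We have $s_j\le\mu_j+3\sigma_j$ and $\mu_j+3\sigma_j\ge\mu_j+\ell_j$. Hence

$$\varepsilon_jd_j\le2\,\frac{\ell_j}{\sigma_j}\big(3\sigma_j+(\mu_j-t_j)^+\big),$$

and the first bracket is at most $12H+4\Delta(t)$. In case (a) the second bracket is non-positive, which finishes that case.

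In case (b), assume $t\le\mu+3\sigma$ and now put $d=(t-s)^+\le3\sigma$. We apply Theorem 2.1 at $s+\mathbf 1$, so that $\varepsilon_j=\varepsilon_j(s_j+1)\le1/2$. Number the items so that $d''_j=(d_j+2)/(1-\varepsilon_j)$ is non-decreasing in $j$. For every $k$,

$$\sum_{j\ge k}(p_j-h_j)=C(s)-C(s+\chi_{\{k,\dots,m\}})\le0,$$

so $\sum_jd''_jp_j\le\sum_jd''_jh_j$. Also $R(s)-R(s+\mathbf 1)=\sum_jp_j\le\sum_jp_j^+$. Thus (4) gives

$$R(s)-R(s+d)\le R(s)-R(s+\mathbf 1+d)\le\sum_j(d_j+2)p_j^+\le\sum_jh_j(2d''_j-d_j-2).$$

Subtracting $\sum_jh_jd_j$ and using $\varepsilon_j\le1/2$, we get $C(s)-C(s+d)\le\sum_jh_j(6+4\varepsilon_jd_j)$. Finally, $4\varepsilon_jd_j\le24\ell_j\sqrt{(\mu_j+\ell_j)/s_j}\le25\ell_j$. So the second bracket in (11) is at most $31H$. □

### 3.3 A Polynomial Algorithm

Steepest descent takes unit steps, so it is only pseudopolynomial. For a polynomial algorithm we use Theorem 2.1 to generate cutting planes. The error in these cuts can be large at poor query points, where $p$ is large. However, it is linear in the slope $p^+$, so it can be absorbed by moving the target point slightly upward.

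Put $U_j=\lceil\mu_j+3\sigma_j+64\ell_j\rceil$, $U=\max_jU_j$, and $\Omega=\prod_j[16\ell_j,U_j]\subset\mathbb R^m$. On $\Omega$ we have $\varepsilon_j\le1/2$. The *Ellipsoid Algorithm* is as follows.

**Step 0:** Let $E$ be the ball of radius $\sqrt m\,U$ about the origin.

**Step 1:** Let $x$ be the center of $E$. If $x\notin\Omega$, let $g$ be the outward normal of a violated bound. Otherwise record $s=\lceil x\rceil$, compute $p^+$ at $s$, and put $g=h-p^+$.

**Step 2:** If $g=0$, go to Step 4. Otherwise replace $E$ by the smallest ellipsoid containing $\{z\in E: g\cdot(z-x)\le0\}$.

**Step 3:** If $E$ has volume at least 1, go to Step 1.

**Step 4:** Output the cheapest recorded vector as $s^E$.

Each cut multiplies the volume by at most $e^{-1/(2m+2)}$ (see Grötschel et al. (1988, Chapter 3)). So there are $O(m^2\log(mU))$ iterations. Each uses at most $m+1$ evaluations of $C$ and $O(m^2)$ operations on real numbers.

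**Proposition 3.4.** *For every $t\in\mathbb Z^m_+$ we have $C(s^E)\le C(t)+96H+8\Delta(t)$.*

*Proof.* Assume $t\le\mu+3\sigma$, and put $w_j=1+2\varepsilon_j(U_j)(U_j-t_j)$. Let $s$ be an integer point of $\Omega$. By submodularity, $R(t)-R(s)$ is at least $[R(s\wedge t)-R(s)]+[R(s\vee t)-R(s)]$. We bound these two terms by (3) and (4), and use

$$p_j^-=(1-\varepsilon_j)^2(p_j^++h_j)-h_j\ge p_j^+-2\varepsilon_j(p_j^++h_j).$$

Since $1+2\varepsilon_j(s_j)(s_j-t_j)^+\le w_j$, we obtain

$$R(t)\ge R(s)-p^+\cdot(t-s)-(p^++h)\cdot w'\qquad\text{for every }w'\ge w.\tag{12}$$

With $g=h-p^+$, this reads $C(s)+g\cdot(t+w'-s)\le C(t)+2h\cdot w'$.

Consider the unit cube $\mathcal Q=t+w+[0,1]^m$. We have $\varepsilon_j(U_j)\le1/4$ and $U_j-t_j\ge64$. Hence $t_j+w_j+1\le U_j$ and $t_j+w_j\ge2\varepsilon_j(U_j)U_j\ge32\ell_j$, so $\mathcal Q\subseteq\Omega$. For $z\in\mathcal Q$, $x\in\Omega$ and $s=\lceil x\rceil$, take $w'=z-t+s-x$. This vector lies between $w$ and $w+2\cdot\mathbf 1$, so

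$$C(s)+g\cdot(z-x)\le A,\qquad\text{where }\ A=C(t)+2\sum_jh_j(w_j+2).$$

Suppose that no recorded vector has cost at most $A$. Then in every iteration $g\cdot(z-x)<0$ for all $z\in\mathcal Q$. So $g\ne0$, and $\mathcal Q$ remains inside $E$ throughout. This contradicts termination. Hence $C(s^E)\le A$.

Finally, $U_j-t_j\le(\mu_j-t_j)^++3\sigma_j+65\ell_j$ and $\sqrt{\ell_j/U_j}\le\min\{\ell_j/\sigma_j,1/8\}$. Therefore $w_j+2\le48\ell_j+4\ell_j(\mu_j-t_j)^+/\sigma_j$, which gives the stated bound. □

Theorem 1.1 (a) follows from Propositions 3.3 (a) and 3.4, because $\Delta(t)=0$ when $t\ge\mu$. For Theorem 1.1 (b), take $t=s^*$ and apply Proposition 3.2.

## 4 Two Counterexamples

Both examples come from one symmetric family. The order types are all $k$-element subsets of the $m$ items, with equal rates chosen so that $\lambda_i=1$. We set $h_i=1$ and $b^K=\beta k$, and let all lead times equal $L$. Then $\rho=1$ and $\ell_i=1+\ln((1+\beta)k)$.

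Fix a type $K$, and let $N_i(a)$ be the number of $i$-orders in a given interval of length $a$. By (2) and the Mecke equation, for $n\ge0$,

$$\frac{C(n\mathbf 1)}m=n+(1+\beta)\int_0^L\mathsf P\Big(\max_{i\in K}N_i(a)\ge n\Big)\,da.\tag{13}$$

Orders containing two given items arrive at rate $(k-1)/(m-1)$. So as $m\to\infty$ with $k$ and $L$ fixed, the $N_i(a)$, $i\in K$, converge to independent Poisson variables with mean $a$.

By symmetry and submodularity, $C(n\mathbf 1+\chi_S)$ and $C(n\mathbf 1-\chi_S)$ are concave functions of $|S|$. Hence if the move with $|S|=m$ strictly raises the cost, then so does every non-empty move of the same sign.

### 4.1 The Error Bound Is Tight

*Proof of Theorem 1.1 (c).* For $0<\tau<x$ let $I(x,\tau)=x\ln(x/\tau)-x+\tau$, and let $\tau(x)\in(0,x)$ be the unique solution of $I(x,\tau)=1$. Put

$$v=1.2\beta,\qquad\tau_0=\frac1{ve^v-e^v+1},\qquad x_0=\tau_0e^v,\qquad L=\tau_0\ln k.$$

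Then $\tau(x_0)=\tau_0$, and implicit differentiation gives $\tau'(x_0)=v/(e^v-1)$.

By Stirling's formula, a Poisson variable with mean $\tau\ln k$ is at least $x\ln k$ with probability $k^{-I(x,\tau)+o(1)}$ when $\tau<x$. So the probability that the largest of $k$ independent copies is at least $x\ln k$ tends to 0 for $\tau<\tau(x)$, and to 1 for $\tau>\tau(x)$. Let first $m\to\infty$ and then $k\to\infty$ in (13). Dominated convergence gives, for each $x>0$,

$$\frac{C(\lceil x\ln k\rceil\mathbf 1)}{m\ln k}\to J(x)=x+(1+\beta)(\tau_0-\tau(x))^+.$$

The quantity $(e^v-1)/v$ is convex in $\beta$, tends to 1 as $\beta\to0$, and is less than 2 at $\beta=1$. It is therefore less than $1+\beta$, and so the left derivative of $J$ at $x_0$ is negative. Also $1/\tau_0\le v^2e^v/2<2.4\beta^2$, whence

$$x_0-(1+\beta)\tau_0=(e^v-1-\beta)\tau_0>\frac{0.2\beta}{2.4\beta^2}=\frac1{12\beta}.$$

Choose $x_1<x_0$ with $J(x_1)>J(x_0)$ and $x_1-(1+\beta)\tau_0>1/(12\beta)$. For large $k$, and then large $m$, there is an integer $n>x_1\ln k$ with $C((n-1)\mathbf 1)>C(n\mathbf 1)$. Put $y=n\mathbf 1$. Then $C(y-\chi_S)>C(y)$ for all non-empty $S$, and (8) shows that $u\ge y$.

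Steepest descent never leaves the region $s\ge y$. Indeed, if $t=s-\chi_S\not\ge y$, then

$$C(t\vee y)\le C(t)+C(y)-C(t\wedge y)<C(t),$$

and $t\vee y$ also lies in the unit cube below $s$. Therefore $C(s^D)\ge mn>mx_1\ln k$, whereas $C(\mathbf 0)=m(1+\beta)\tau_0\ln k$. The difference exceeds $m\ln k/(12\beta)$, which is at least $H/(13\beta)$ for large $k$. □

### 4.2 The Starting Point Matters

**Proposition 4.1.** *For every $\beta>0$, however large, there are fixed $k$ and $m$ such that $\mathbf 0$ is a strict local minimum for all $L$, while $C(\mathbf 0)-\min C\ge\beta mL-O(\sqrt L)$ as $L\to\infty$.*

*Proof.* Let $\kappa$ be the total rate of orders that share an item with $K$. It tends to $k$ as $m\to\infty$, so we can fix $k$ and $m$ with $\kappa>1+\beta$. By (13),

$$\frac{C(\mathbf 1)-C(\mathbf 0)}m=1-(1+\beta)\int_0^Le^{-\kappa a}\,da>0.$$

Hence $\mathbf 0$ is a strict local minimum. We have $C(\mathbf 0)=(1+\beta)mL$, while the upper bound in (9) with $\theta=0$ gives $C(\lceil L\rceil\mathbf 1)\le mL+O(\sqrt L)$. □

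## 5 Discussion

Inequality (12) gives a precise sense in which the ATO cost is nearly convex. Define $\Psi(z)=\max_s\{R(s)-p^+(s)\cdot(z-s)\}$, where $s$ ranges over the integer points of $\Omega$. This function is convex and non-increasing, and it is at least $R$ at those points. For integer $t$ with $\mu\le t\le\mu+3\sigma$, it satisfies $\Psi(t+w)\le R(t)+h\cdot w$, where $w_j\le48\ell_j$. On this region, then, the failure of convexity amounts to $O(\ell_j)$ units of each item, whatever the demand volume.

Both algorithms remain asymptotically optimal when mean lead times differ widely. Let $V$ be the optimal average cost, and assume the cost condition of Theorem 1.1 (b). With $D_j=(\mu_j-s^*_j)^+$, the lower bound in (9) at $\theta=0$ gives

$$V\ge\beta\sum_jh_j\mathsf E|X_j-s^*_j|\ge\beta\sum_jh_jD_j.$$

Since $D_j\le\mu_j$, we have $\Delta(s^*)\le\sum_jh_j\sqrt{\ell_jD_j}\le\sqrt{HV/\beta}$. By Propositions 3.3 and 3.4, the relative error of each algorithm tends to zero whenever $\beta V/H\to\infty$, uniformly in $\rho$. We do not know the best dependence of the additive error on $\rho$.

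Finally, the results have three limits. The benchmark is the best FCFS base-stock policy, which is the problem that Lu and Song posed. As in Bolandnazar et al. (2015), evaluations of $C$ are treated as oracle calls, and we do not address their cost. And Lemma 2.2 uses the independence of lead times across items, so correlated supply delays would need a different argument.

## References

Axelrod, B., Liu, Y. P. and Sidford, A. (2020). Near-optimal Approximate Discrete and Continuous Submodular Function Minimization. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1909.00171.

Bach, F. (2019). Submodular Functions: From Discrete to Continuous Domains. *Math. Prog.*, 175:419–459.

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2015). A Note on "Order-Based Cost Optimization in Assemble-to-Order Systems". Technical Report METR 2015–06, University of Tokyo.

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2019). Error Noted in "Order-Based Cost Optimization in Assemble-to-Order Systems" by Lu and Song (2005). *Operations Research*, 67:163–166.

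DeValve, L., Pekeč, S. and Wei, Y. (2020). A Primal-Dual Approach to Analyzing ATO Systems. *Management Science*, 66:5389–5407.

Doğru, M. K., Reiman, M. I. and Wang, Q. (2017). Assemble-to-Order Inventory Management via Stochastic Programming: Chained BOMs and the M-System. *Production and Operations Management*, 26:446–468.

Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach, New York.

Favati, P. and Tardella, F. (1990). Convexity in Nonlinear Integer Programming. *Ricerca Operativa*, 53:3–44.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lu, Y. and Song, J-S. (2005). Order-Based Cost Optimization in Assemble-to-Order Systems. *Operations Research*, 53:151–169.

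Lu, Y., Song, J-S. and Yao, D. D. (2005). Backorder Minimization in Multiproduct Assemble-to-Order Systems. *IIE Transactions*, 37:763–774.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Reiman, M. I., Wan, H. and Wang, Q. (2023). Asymptotically Optimal Inventory Control for Assemble-to-Order Systems. *Stochastic Systems*, 13:128–180.

Topkis, D. M. (1978). Minimizing a Submodular Function on a Lattice. *Operations Research*, 26:305–321.

van Jaarsveld, W. and Scheller-Wolf, A. (2015). Optimization of Industrial-Scale Assemble-to-Order Systems. *INFORMS Journal on Computing*, 27:544–560.

Zipkin, P. (2016). Some Specially Structured Assemble-to-Order Systems. *Operations Research Letters*, 44:136–142.
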